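\documentclass[12pt]{article}

\usepackage{amsmath,amsthm}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\bf E}\,}
\newcommand{\PP}{{\bf P}}

\begin{document}

\begin{center}
\Large\textbf{On Kendall's Coefficient of Multivariate Extreme Value Copulas with a Given Extremal Coefficient}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For extreme value copulas of any dimension $d$ with a given extremal coefficient $\theta\in(1,d)$, we find the maximum of Kendall's coefficient and all copulas that attain it. We find the minimum for $\theta\le d/(d-2)$, which covers the whole trivariate case. For $\theta=d/(d-k)$ with an integer $k\ge4$, we prove a lower bound that is attained if and only if a Steiner system $S(2,k,d)$ exists. Knowing the minimum for all $d$ and $\theta$ would therefore decide which finite projective planes exist. For fixed $\theta$ and $d\to\infty$, the maximum tends to $2/(1+\theta)$, while the minimum is of order $d^{-\gamma}$, where $1/\gamma=\log_2(\theta/(\theta-1))$.
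\end{abstract}

\section{Introduction}

Floods, storms and financial losses usually affect many sites at once, yet the dependence of their extremes is often reported as a single number. It is natural to ask what this number says about the overall concordance of the observations. For two sites the answer was given by Lebedev \cite{Leb}. Here we take up the question for any number of sites.

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. A copula $C$ is an \emph{extreme value copula} if $C(u_1^s,\dots,u_d^s)=C^s(u)$ for all $s>0$. Equivalently \cite[Chapter~5]{Res},
\begin{equation}\label{spec}
C(e^{-x_1},\dots,e^{-x_d})=e^{-\ell(x)},\qquad \ell(x)=\int_Y\max_j x_jy_j\,H(dy),
\end{equation}
where $Y=\{y\in[0,1]^d:\max_jy_j=1\}$ and the \emph{spectral measure} $H$ satisfies $\int y_j\,dH=1$ for all $j$. The copula determines $H$ uniquely.

Take a Poisson process of points $(t,y)$ in $(0,\infty)\times Y$ with intensity $dt\,H(dy)$, call its points \emph{shocks}, and put
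\begin{equation}\label{pois}
X_j=\min_{(t,y)}\,t/y_j,\qquad U_j=e^{-X_j}.
\end{equation}
Then $U$ has distribution function $C$. Almost surely each minimum is attained at exactly one shock, which we say \emph{wins} component $j$. The sets of components won by the same shock are the blocks of a random partition of $[d]$, the \emph{hitting scenario} \cite{WS,DRS}. We write $N$ for the number of blocks.

The basic example is a system in which each nonempty set $S\subset[d]$ of components is hit at rate $\nu(S)$, where $\sum_{S\ni j}\nu(S)=1$ for every $j$. Here $H$ puts mass $\nu(S)$ at the indicator vector of $S$, and we get the \emph{Marshall--Olkin copula}
\begin{equation}\label{mo}
C(u)=\prod_S\Bigl(\min_{j\in S}u_j\Bigr)^{\nu(S)}.
\end{equation}

We use the following coefficients.

1. The \emph{extremal coefficient} is $\theta=H(Y)\in[1,d]$. Knowing it is the same as knowing the diagonal $C(u,\dots,u)=u^\theta$.

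2. \emph{Kendall's coefficient} \cite{Joe,Nel} is
\begin{equation}\label{tau}
\tau=\frac{2^dq-1}{2^{d-1}-1},\qquad q=\int C\,dC=\PP(U'\le U),
\end{equation}
where $U'$ is an independent copy of $U$. Some bounds are shorter in terms of $q$.

3. \emph{Spearman's coefficient}, in its lower orthant version \cite{Nel}, is
$$
\rho=\frac{d+1}{2^d-d-1}\left(2^d\int C(u)\,du-1\right).
$$

4. The \emph{concurrence probability} \cite{DRS} is $p=\PP(N=1)$, the probability that one shock causes all $d$ extremes.

5. The \emph{upper tail dependence coefficient} is
$$
\lambda=\lim_{t\to1-0}\PP(U_2>t,\dots,U_d>t\,|\,U_1>t)=\int\min_jy_j\,H(dy).
$$

For $d=2$ we have $\lambda=2-\theta$. In this case Lebedev \cite{Leb} obtained the sharp bounds
\begin{equation}\label{leb}
\frac{\lambda}{2-\lambda}\le\tau\le\lambda,
\end{equation}
together with sharp bounds on $\rho$. The lower bound in \eqref{leb} is attained at a Marshall--Olkin copula, and the upper one on a whole family of copulas with piecewise linear $\ell$. Dombry, Ribatet and Stoev \cite{DRS} proved that $p=\tau$ for $d=2$ and that $p\le\lambda$ for all $d$, which also gives the upper bound in \eqref{leb}. Further sharp bivariate results can be found in \cite{KGJT,MT}.

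For $d\ge3$, the closest results concern the copula itself. Strokorb and Schlather \cite{SS} showed that a Marshall--Olkin copula is the smallest one when the extremal coefficients of all subvectors are given. Corradini and Strokorb \cite{CS} characterized the concordance order of extreme value copulas. Molchanov and Schmutz \cite{MS} derived sharp bounds on $\ell$ in terms of extremal coefficients. We know of no sharp bounds on $\tau$ for a given $\theta$ beyond $d=2$.

Our main results are Theorems~\ref{up} and~\ref{low}. The first gives the maximum of $\tau$ and all maximizers, for every $d$ and $\theta\in(1,d)$, as well as sharp bounds on $p$. The second gives the minimum of $\tau$ for $\theta\le d/(d-2)$ and for $\theta=d/(d-3)$. For $\theta=d/(d-k)$ with an integer $k\ge4$, it gives a lower bound whose cases of equality are exactly the Steiner systems $S(2,k,d)$. We do not find the exact minimum in the remaining cases, but Theorem~\ref{order} determines the minimum of $q$ within a factor $2^\theta$, uniformly in $d$. We finish with the minimum of $\rho$ for a given $\theta$ and with sharp bounds on $\tau$ for a given $\lambda$.

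\section{Main Results and Discussion}

The values $\theta=1$ and $\theta=d$ correspond only to complete dependence and to independence. So, except in Theorem~\ref{lam}, a given $\theta$ is assumed to lie in $(1,d)$. We start by expressing $\tau$ through the hitting scenario.

\begin{lemma}\label{signs}
Let $U'$ be an independent copy of $U$. The signs of $U_j-U'_j$, $j\in[d]$, are distributed as if each block of the hitting scenario were given an independent fair sign. In particular,
\begin{equation}\label{qN}
q=\E2^{-N}.
\end{equation}
\end{lemma}

\begin{proof}
Superpose the Poisson processes that generate $U$ and $U'$. This doubles the intensity, which is a change of time scale and does not affect the law of the hitting scenario. Given the superposition, each shock comes from the first process independently with probability $1/2$. Finally, $U_j>U'_j$ exactly when the shock that wins $j$ in the superposition comes from the first process.
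\end{proof}

Put $\bar C(u)=\PP(U>u)$, and write $C_0\preceq C_1$ if $C_0\le C_1$ and $\bar C_0\le\bar C_1$. The coefficient $\rho$ is monotone in this order, and so is $\tau$, because
$$
\int C_0\,dC_0\le\int C_1\,dC_0=\int\bar C_0\,dC_1\le\int\bar C_1\,dC_1=\int C_1\,dC_1 .
$$
By \cite[Theorem~4.1]{CS}, extreme value copulas with spectral measures $H_0$ and $H_1$ satisfy $C_0\preceq C_1$ if, for all $x\ge0$ and all nonempty $R\subset[d]$,
\begin{equation}\label{crit}
\int\max_jx_jy_j\,d(H_0-H_1)\ge0,\qquad \int\min_{j\in R}x_jy_j\,d(H_0-H_1)\le0.
\end{equation}

There are natural candidates for the extremal copulas. For the upper bound, put
$$
b=\frac{\theta-1}{d-1},\qquad c=1-b=\frac{d-\theta}{d-1},
$$
and consider the family
\begin{equation}\label{fam}
C(u)=\prod_{i=1}^d\min\Bigl\{u_i^{\,b+c_i},\ \bigl(\min_ju_j\bigr)^{c_i}\Bigr\},\qquad c_i\ge0,\quad\sum_{i=1}^dc_i=c.
\end{equation}
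Its spectral measure has $d$ atoms. The $i$th atom has mass $b+c_i$ and coordinates $y_i=1$ and $y_j=c_i/(b+c_i)$ for $j\ne i$. The extremal coefficient is $db+c=\theta$. For $d=2$ this is Lebedev's family $\min\{u,v,u^{1-c_2}v^{1-c_1}\}$. Let $C^+_\theta$ be the member with all $c_i=c/d$.

For the lower bound, note that for a copula \eqref{mo} the measure $\nu/\theta$ is the law of a random set $S$ with $\E|S|=d/\theta$. Let $C^-_\theta$ be the copula \eqref{mo} for which this law is permutation invariant and $|S|$ takes only the values $\lfloor d/\theta\rfloor$ and $\lceil d/\theta\rceil$.

The next theorem is preparatory. Its first assertion is known \cite{SS,CS}, and we recall the construction because it is needed later.

\begin{theorem}\label{point}
For any extreme value copula $C$ with extremal coefficient $\theta$, there is a Marshall--Olkin copula $C_0\preceq C$ with the same $\theta$. If $C$ is exchangeable, then $C^-_\theta\preceq C\preceq C^+_\theta$.
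\end{theorem}

\begin{proof}
Each $y\in Y$ is the average over $s\in(0,1)$ of the indicator vectors of its level sets $\{j:y_j>s\}$. Define $C_0$ by the rates
\begin{equation}\label{level}
\nu(S)=\int_Y\int_0^1{\bf 1}\bigl\{\{j:y_j>s\}=S\bigr\}\,ds\,H(dy).
\end{equation}
They satisfy $\sum_{S\ni j}\nu(S)=1$ and $\sum_S\nu(S)=\theta$. The maximum in \eqref{crit} is convex in $y$ and the minimum is concave, so $C_0\preceq C$ by Jensen's inequality.

Let $C$ be exchangeable. Then $H$ and $\nu$ are permutation invariant. For $C_0$, the integrals of the maximum and the minimum in \eqref{crit} are
$$
\theta\int_0^\infty\PP\bigl(S\cap\{j:x_j>s\}\ne\emptyset\bigr)\,ds\qquad\mbox{and}\qquad\theta\,\PP(S\supset R)\min_{j\in R}x_j .
$$
For $|R|=r$ we have
$$
\PP(S\cap R=\emptyset)=\E\binom{d-|S|}{r}\Big/\binom dr,\qquad
\PP(S\supset R)=\E\binom{|S|}{r}\Big/\binom dr .
$$
Both binomial coefficients are convex functions of the integer $|S|$. Given $\E|S|=d/\theta$, both probabilities are therefore smallest for $C^-_\theta$. Hence $C^-_\theta\preceq C_0$.

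For the upper bound, write $H=\sum_iH_i$, where $H_i$ has density ${\bf 1}\{y_i=1\}/\#\{j:y_j=1\}$ with respect to $H$. By symmetry, $H_i$ has mass $\theta/d=b+c/d$, and $\int y_j\,dH_i=c/d$ for $j\ne i$. Concentrating each $H_i$ at its barycenter thus gives the spectral measure of $C^+_\theta$, and Jensen's inequality gives $C\preceq C^+_\theta$.
\end{proof}

So for exchangeable copulas the extremes of both $\tau$ and $\rho$ are attained at $C^\pm_\theta$. The difficulty is to remove the symmetry. We will see that $C^+_\theta$ remains extremal for $\tau$ but not always for $\rho$, whereas $C^-_\theta$ remains extremal for $\rho$ but not always for $\tau$.

Let $\xi$ be exponential with rate $c$, and let $W=e^{-b\xi}$. Define $N^*$ by requiring that, given $W$, the difference $d-N^*$ be binomial with parameters $d-1$ and $W$. Thus $N^*-1$ has a beta-binomial distribution.

\begin{lemma}\label{family}
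For every copula \eqref{fam}, the number $N$ is distributed as $N^*$. Consequently,
\begin{equation}\label{taumax}
\tau=\tau^*(d,\theta):=\frac1{2^{d-1}-1}\sum_{r=1}^{d-1}\binom{d-1}{r}\frac{d-\theta}{d-\theta+r(\theta-1)}
\end{equation}
and $p=(d-\theta)/(1+(d-2)\theta)$.
\end{lemma}

\begin{proof}
Let $T_i$ be the time of the first shock at the $i$th atom. These times are independent and exponential with rates $b+c_i$. The variable $\xi=\min_i(b+c_i)T_i/c_i$ is exponential with rate $c$. Let $J$ be the index attaining this minimum, so that $T_J<\xi$.

By \eqref{pois}, $X_j=\min\{T_j,\xi\}$. Component $j$ is won by the shock at time $T_j$ if $T_j<\xi$, and by the shock at time $T_J$ otherwise. Hence
\begin{equation}\label{Nfam}
N=\#\{j:T_j<\xi\}.
\end{equation}
Given $J$ and $\xi$, the times $T_j$, $j\ne J$, are independent and conditioned only to exceed $c_j\xi/(b+c_j)$. Each of them exceeds $\xi$ with probability $e^{-b\xi}=W$. This proves the first assertion.

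The formulas follow from $2^dq=\E2^{d-N^*}=\E(1+W)^{d-1}$, $p=\E W^{d-1}$ and $\E W^r=c/(c+rb)$.
\end{proof}

\begin{theorem}\label{up}
For any $d$-variate extreme value copula with extremal coefficient $\theta\in(1,d)$ and any nonincreasing convex function $\varphi$ on $\{0,\dots,d\}$,
\begin{equation}\label{icv}
\E\varphi(N)\le\E\varphi(N^*).
\end{equation}
In particular, $\tau\le\tau^*(d,\theta)$, with equality if and only if the copula belongs to the family \eqref{fam}. Moreover,
\begin{equation}\label{conc}
\max\Bigl\{0,\ \frac d\theta-d+1\Bigr\}\le p\le\frac{d-\theta}{1+(d-2)\theta},
\end{equation}
and these bounds are attained at $C^-_\theta$ and $C^+_\theta$ respectively.
\end{theorem}

\begin{proof}
\emph{Step 1: a minorant of $N$ with mean $\theta$.}
Define the \emph{type} of a shock $(t,y)$ as the least $i$ with $y_i=1$. Let $Y_1,\dots,Y_d$ be the corresponding partition of $Y$, and put
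$$
w_i=H(Y_i),\qquad \delta_{ij}=\int_{Y_i}(1-y_j)\,H(dy)\ge0 .
$$
Since $\delta_{jj}=0$ and $\int(1-y_j)\,dH=\theta-1$, we have
\begin{equation}\label{sums}
\sum_iw_i=\theta,\qquad\sum_{i\ne j}\delta_{ij}=(d-1)b\quad\mbox{for every }j.
\end{equation}

Call a component $j$ a \emph{root} if it is won by a shock of type $j$. In that case $X_j$ is the time of this shock. Let $F$ be the number of roots. Distinct roots are won by distinct shocks, so $F\le N$.

A shock of type $j$ at time $x$ wins $j$ when the region $V=\{(t,y):t<xy_j\}$ contains no shocks. This region has intensity measure $x$. By Mecke's formula \cite[Theorem~4.1]{LP}, $j$ is a root with probability $w_j\int_0^\infty e^{-x}dx=w_j$. Hence $\E F=\theta$.

\emph{Step 2: a bound on the spread of $F$.}
Fix $1\le r\le d-1$ and order the roots by their times, which are almost surely distinct. Then $(F-r)_+$ is the number of roots preceded by at least $r$ other roots. Let $A_j$ be the event that $j$ is a root and that shocks of at least $r$ different types $i\ne j$ occur before time $X_j$. We obtain
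\begin{equation}\label{first}
\E(F-r)_+\le\sum_j\PP(A_j).
\end{equation}

Fix $j$ and $x$. If $V$ contains no shocks, then a shock of type $i\ne j$ occurs before time $x$ exactly when there is a shock in
$$
V_i=\{(t,y):y\in Y_i,\ xy_j\le t<x\}.
$$
The regions $V$ and $V_i$, $i\ne j$, are disjoint, and $V_i$ has measure $x\delta_{ij}$. So Mecke's formula gives
$$
\PP(A_j)=w_j\int_0^\infty e^{-x}\,\PP\Bigl(\sum_{i\ne j}I_i\ge r\Bigr)dx,
$$
where the $I_i$ are independent indicators with $\PP(I_i=0)=e^{-x\delta_{ij}}$.

Subject to \eqref{sums}, the sum of these indicators is stochastically largest when all $\delta_{ij}$, $i\ne j$, equal $b$. This comparison is due to Pledger and Proschan \cite{PP}, and its proof is short. If two of the parameters satisfy $\delta<b<\delta'$, replace them by $b$ and $\delta+\delta'-b$. The probability that both indicators vanish is unchanged. The probability that both equal 1 is $1-e^{-x\delta}-e^{-x\delta'}+e^{-x(\delta+\delta')}$, and it increases by convexity of the exponential. Finitely many such steps make all the parameters equal. Therefore
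\begin{equation}\label{stop}
\E(F-r)_+\le\theta\int_0^\infty e^{-x}\,\PP\bigl({\rm Bin}(d-1,1-e^{-bx})\ge r\bigr)\,dx .
\end{equation}

\emph{Step 3: comparison with the family \eqref{fam}.}
For these copulas, $\delta_{ij}=b$ for all $i\ne j$. By the proof of Lemma~\ref{family}, the roots are the components with $T_j<\xi$, so $F=N$ by \eqref{Nfam}. If $j$ is a root and $T_i<T_j$, then $i$ is a root too, so \eqref{first} is an equality. It follows that $\E N^*=\theta$ and that the right-hand side of \eqref{stop} equals $\E(N^*-r)_+$.

Return to an arbitrary copula. For $0\le n\le d$,
$$
\varphi(n)=\varphi(0)+(\varphi(1)-\varphi(0))n+\sum_{r=1}^{d-1}\bigl(\varphi(r+1)-2\varphi(r)+\varphi(r-1)\bigr)(n-r)_+ .
$$
Since $\E F=\E N^*$ and $\E(F-r)_+\le\E(N^*-r)_+$, convexity gives $\E\varphi(F)\le\E\varphi(N^*)$. Monotonicity gives $\varphi(N)\le\varphi(F)$, and \eqref{icv} follows. The choices $\varphi(n)=2^{-n}$ and $\varphi(n)=(2-n)_+$ yield the upper bounds on $\tau$ and $p$. By Lemma~\ref{family}, both are attained on the family \eqref{fam}.

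\emph{Step 4: the case of equality.}
Let $\tau=\tau^*(d,\theta)$. The function $2^{-n}$ is strictly decreasing and strictly convex, so $N=F$ almost surely and \eqref{stop} is an equality for $r=d-1$. Thus, for each $j$ with $w_j>0$,
$$
\prod_{i\ne j}(1-e^{-x\delta_{ij}})=(1-e^{-bx})^{d-1},\qquad x>0.
$$
Strict concavity of $\ln(1-e^{-z})$ forces $\delta_{ij}=b$ for all $i\ne j$. Then $w_i\ge\delta_{ij}>0$, so the conclusion holds for every $j$. Put $c_i=w_i-b\ge0$. We have $\sum_ic_i=c$ and $\int_{Y_i}y_j\,dH=c_i$ for $j\ne i$.

It remains to show that $H$ is a point mass on each $Y_i$. Otherwise there are $j\ne i$ and $0<s<s'\le1$ such that both $Y_i\cap\{y_j\le s\}$ and $Y_i\cap\{y_j\ge s'\}$ have positive measure. With positive probability there are exactly two shocks before time $1/s$, namely $(t,y)$ from the first set and $(t',y')$ from the second, with $1<t<t'<s'/s$. The second shock wins $j$, because $t'/y'_j<1/s<t/y_j$. It has type $i$ but does not win $i$. Hence $N>F$ with positive probability, a contradiction.

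\emph{Step 5: the lower bound on $p$.}
A shock $(t,y)$ with $\min_jy_j>0$ wins all components if no other shock occurs before time $t/\min_jy_j$. By Mecke's formula, $p\ge\lambda/\theta$. Integrating $\min_jy_j\ge\sum_jy_j-(d-1)$ gives $\lambda\ge d-(d-1)\theta$. This proves the lower bound in \eqref{conc}. For $C^-_\theta$ we have $p=\PP(|S|=d)$, which equals this bound.
\end{proof}

For $\varphi(n)=-n$, inequality \eqref{icv} says that $\E N\ge\theta$. This special case is an instance of a known bound on the expected number of distinct values in a coupling; see \cite{Mak}, and \cite{Phan} for related estimates. For $d=2$ the mean of $N$ determines its law, and we recover $\tau\le\lambda$. For $d\ge3$ the mean is not enough, and Step~2 is needed.

Theorem~\ref{up} has a dimension-free consequence. Repeating a component changes neither $\theta$ nor $N$, so the maximum of $q$ is nondecreasing in $d$. For fixed $\theta$ and $d\to\infty$, this maximum is
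$$
\frac12\,\E\Bigl(\frac{1+e^{-b\xi}}2\Bigr)^{d-1}\longrightarrow\frac12\int_0^\infty e^{-x}e^{-(\theta-1)x/2}\,dx=\frac1{1+\theta}.
$$
Since $0\le2q-\tau\le1/(2^{d-1}-1)$, we get $\tau\le2/(1+\theta)$ in every dimension, and $\tau^*(d,\theta)\to2/(1+\theta)$.

We turn to the lower bound. Let $q_*(d,\theta)$ be the minimum of $q$ over $d$-variate extreme value copulas with extremal coefficient $\theta$. It exists by Theorem~\ref{point}, since $q$ is continuous on the compact set of admissible rates $\nu$.

A \emph{Steiner system} $S(2,k,d)$ is a family $\mathcal B$ of $k$-element subsets of $[d]$, called lines, such that any two points lie on exactly one line. Each point is missed by $(d-1)(d-k)/(k(k-1))$ lines. Hence
\begin{equation}\label{stein}
C(u)=\prod_{B\in\mathcal B}\Bigl(\min_{j\notin B}u_j\Bigr)^{\frac{k(k-1)}{(d-1)(d-k)}}
\end{equation}
is a Marshall--Olkin copula. Its extremal coefficient is $d/(d-k)$.

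\begin{theorem}\label{low}
Let $\theta\in(1,d)$ and $k=d(1-1/\theta)$, so that $\theta=d/(d-k)$.

\textup{(a)} If $k\le2$, then the minimum of $q$ is attained at $C^-_\theta$ and equals
$$
q_*(d,\theta)=\begin{cases}\dfrac12-\dfrac k4,&k\le1,\\[3mm]
\dfrac14-\dfrac{(k-1)(k(d-3)+2)}{4(d(d-1)-2(k-1))},&1<k\le2.\end{cases}
$$

\textup{(b)} If $k\ge2$ is an integer, then any $d$-variate extreme value copula with extremal coefficient $\theta$ satisfies
\begin{equation}\label{qlow}
q\ge\frac14-\frac{k^2}{8(d+k-1)} .
\end{equation}
For $k=2,3$, equality holds at $C^-_\theta$. For $k\ge4$, equality holds if and only if the copula has the form \eqref{stein} for a Steiner system $S(2,k,d)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{point}, it suffices to prove the inequalities for Marshall--Olkin copulas. General copulas return at the end of Step~4.

\emph{Step 1: removing the first shock.}
Let $K$ be the set of components spared by a shock. For successive shocks these sets are independent and identically distributed, and
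$$
\PP(j\in K)=\varepsilon:=1-1/\theta,\qquad\E|K|=k.
$$
For $R\subset[d]$, let $N(R)$ be the number of blocks of the hitting scenario that meet $R$, and put $Q(R)=\E2^{-N(R)}$. The first shock wins every component it hits, and later shocks are independent of its set $K$. Hence $q=\frac12\E Q(K)$. Clearly $Q(\emptyset)=1$ and $Q(\{j\})=1/2$.

For $i\ne j$, put $\pi_{ij}=\PP(i,j\in K)$ and
$$
g(\pi)=\frac{\varepsilon-\pi}{1-\pi}.
$$
This function is concave and strictly decreasing on $[0,1)$, and nonnegative on $[0,\varepsilon]$. Components $i$ and $j$ lie in different blocks when the first shock to hit one of them spares the other. This has probability $2g(\pi_{ij})$. With the signs of Lemma~\ref{signs}, $i$ therefore gets a plus and $j$ a minus with probability $g(\pi_{ij})/2$.

Let $|R|=m\ge2$. The signs on $R$ are not all equal with probability $1-2Q(R)$. In that case, if $n$ of them are pluses, there are $n(m-n)\ge m-1$ ordered pairs with signs $(+,-)$. Taking expectations gives
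\begin{equation}\label{cut}
1-2Q(R)\le\frac1{2(m-1)}\sum_{i,j\in R,\ i\ne j}g(\pi_{ij}).
\end{equation}
Equality holds if and only if the number of pluses in $R$ almost surely belongs to $\{0,1,m-1,m\}$. Averaging over $R=K$, we obtain
\begin{equation}\label{qG}
q\ge\frac14+\frac{\PP(K=\emptyset)}4-\frac G8,\qquad G=\sum_{i\ne j}\alpha_{ij}\,g(\pi_{ij}),
\end{equation}
where $\alpha_{ij}=\E[(|K|-1)^{-1};\ i,j\in K]$.

\emph{Step 2: bounding $G$.}
Put $D=d(d-1)$ and
$$
a=\sum_{i\ne j}\alpha_{ij}=\E\bigl[|K|;\ |K|\ge2\bigr],\qquad h=\E\bigl[|K|\sqrt{|K|-1};\ |K|\ge2\bigr].
$$
Suppose $k>1$, so that $a>0$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{cs}
\sum_{i\ne j}\alpha_{ij}\pi_{ij}\ge\sum_{i\ne j}\Bigl(\E\bigl[(|K|-1)^{-1/2};\ i,j\in K\bigr]\Bigr)^2\ge\frac{h^2}D .
\end{equation}
Since $g$ is concave and decreasing,
\begin{equation}\label{G}
G\le a\,g\Bigl(\frac1a\sum_{i\ne j}\alpha_{ij}\pi_{ij}\Bigr)\le a\,g\Bigl(\frac{h^2}{aD}\Bigr).
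\end{equation}

\emph{Step 3: the inequalities.}
If $k\le1$, we use $Q(K)\ge2^{-|K|}\ge1-|K|/2$. This gives $q\ge1/2-k/4$. Equality holds at $C^-_\theta$, where $|K|\le1$.

Let $1<k\le2$, which implies $d\ge3$. Since $h\ge a$, \eqref{G} gives $G\le\psi(a)$, where $\psi(z)=z\,g(z/D)$. The function $\psi$ is concave on $[0,D)$, with
$$
\psi'(z)=1-\frac{1-\varepsilon}{(1-z/D)^2}.
$$
Put $a_0=2(k-1)$. From $4(k-1)\le k(d-1)$ we get $2a_0/D\le\varepsilon$, and hence $0\le\psi'(a_0)\le1$. Also,
$$
a\le2\,\E(|K|-1)_+=a_0+2\PP(K=\emptyset).
$$
The tangent at $a_0$ now gives $G\le\psi(a_0)+2\PP(K=\emptyset)$. By \eqref{qG}, $q\ge1/4-\psi(a_0)/8$, which is the value stated in (a). For $C^-_\theta$ we have $|K|\in\{1,2\}$, $a=a_0$ and $\pi_{ij}=a_0/D$, so equality holds.

Now let $k\ge2$ be an integer. The sequence $n\sqrt{(n-1)_+}$, $n\ge0$, is strictly convex: it begins with $0,0,2,3\sqrt2$, and $z\sqrt{z-1}$ is strictly convex for $z>4/3$. Hence $h\ge k\sqrt{k-1}$, with equality only if $|K|=k$ almost surely. Also $a\le k$. Putting $\pi_0=k(k-1)/D<\varepsilon$, we get from \eqref{G}
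$$
G\le k\,g(\pi_0)=\frac{k^2}{d+k-1}.
$$
Together with \eqref{qG}, this proves \eqref{qlow}.

\emph{Step 4: equality in \eqref{qlow}.}
By the equality cases in the bound on $h$, in \eqref{cs} and in \eqref{cut}, a Marshall--Olkin copula attains \eqref{qlow} if and only if the following hold:
\begin{itemize}
\item[(i)] $|K|=k$ almost surely;
\item[(ii)] $\pi_{ij}=\pi_0$ for all $i\ne j$;
\item[(iii)] for each possible value $R$ of $K$, the hitting scenario restricted to $R$ almost surely has no union of blocks with at least $2$ and at most $k-2$ elements.
\end{itemize}
For (iii) we used that any union of blocks can be the set of pluses. For $k=2,3$ this condition is empty, and $C^-_\theta$ satisfies (i) and (ii).

Let $k\ge4$. A copula \eqref{stein} satisfies (i) and (ii). It also satisfies (iii), because the first shock that hits a given line spares at most one of its points.

Conversely, assume (i)--(iii), and let $R\ne R'$ be possible values of $K$. With positive probability the first shock spares exactly $R'$, and then $R\cap R'$ is a union of blocks in $R$. By (iii), either $|R\cap R'|\le1$ or $|R\cap R'|=k-1$.

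In the second case, choose distinct $i,j\in R\cap R'$. Since $\pi_{ij}<\varepsilon$, some possible value $R''$ of $K$ contains $i$ but not $j$. With positive probability the first two shocks spare exactly $R'$ and $R''$. Then $R\cap R'\cap R''$ and $(R\cap R')\setminus R''$ are nonempty unions of blocks in $R$, of total size $k-1\ge3$. One of them violates (iii).

So distinct possible values of $K$ share at most one point. By (ii), every pair of points lies in exactly one of them, and each has probability $\pi_0$. Thus they form a Steiner system, and the copula is \eqref{stein}.

Finally, let an arbitrary extreme value copula $C$ attain \eqref{qlow}. Then so does the copula $C_0$ defined by \eqref{level}. By (i), all sets $S$ with $\nu(S)>0$ have the same size. A vector $y$ with a coordinate in $(0,1)$ has level sets of two different sizes, each on an interval of values of $s$. Hence $H$ is concentrated on $\{0,1\}^d$, and $C=C_0$.
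\end{proof}

For $d=2$, Theorems~\ref{up} and~\ref{low} reduce to \eqref{leb}. For $d=3$ they give the sharp bounds
$$
\max\Bigl\{\frac{2-\theta}\theta,\ \frac{3-\theta}{3+\theta}\Bigr\}\le\tau\le\frac{(3-\theta)(2+\theta)}{3(1+\theta)} .
$$

In higher dimensions, arithmetic enters. By Wilson's theorem \cite{Wil}, for fixed $k\ge4$ and all sufficiently large $d$, the bound \eqref{qlow} is attained exactly when $k-1$ divides $d-1$ and $k(k-1)$ divides $d(d-1)$. Whenever it is attained with $k\ge4$, no minimizer is exchangeable, since a permutation invariant family of lines would contain all $k$-element sets.

A projective plane of order $n$ is a system $S(2,n+1,n^2+n+1)$. So for $n\ge3$, Theorem~\ref{low} says that
$$
q_*\Bigl(n^2+n+1,\ 1+\frac1n+\frac1{n^2}\Bigr)\ge\frac18,
$$
\emph{with equality if and only if a projective plane of order $n$ exists.} Equality holds when $n$ is a prime power. The inequality is strict for $d=43$ and $d=111$, since there are no planes of orders 6 and 10 \cite{BR,Lam}. Whether equality holds for $d=157$ is the classical question of the existence of a plane of order 12.

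The table gives the minimum and maximum of $\tau$, rounded to three decimals, in some cases where \eqref{qlow} is attained.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline $d$ & $k$ & $\theta$ & $\min\tau$ & $\max\tau$\\ \hline
7 & 3 & 7/4 & 0.238 & 0.706\\
13 & 4 & 13/9 & 0.250 & 0.815\\
16 & 4 & 4/3 & 0.289 & 0.856\\
21 & 5 & 21/16 & 0.250 & 0.864\\
25 & 4 & 25/21 & 0.357 & 0.913\\ \hline
\end{tabular}
\end{center}

In view of this, a closed formula for $q_*$ can hardly be expected. Its order of magnitude, however, can be found.

\begin{theorem}\label{order}
For all $d\ge2$ and $\theta\in(1,d)$,
$$
2^{-L-\theta}\le q_*(d,\theta)\le2^{-L+\theta},\qquad L=\frac{\ln(d/\theta)}{\ln(\theta/(\theta-1))}.
$$
In particular, for fixed $\theta>1$ and $d\to\infty$, the minimum of $\tau$ is of order $d^{-\gamma}$, where $1/\gamma=\log_2(\theta/(\theta-1))$.
\end{theorem}

\begin{proof}
With $\varepsilon=1-1/\theta$ we have $d/\theta=\varepsilon^{-L}$. For the lower bound it suffices to consider a Marshall--Olkin copula. Number its shocks $n=0,1,\dots$, and let $M_n$ be the number of components won by the $n$th shock. Then $\E M_n=d(1-\varepsilon)\varepsilon^n=\varepsilon^{n-L}$. Writing $z=\lceil L\rceil-L$, we get
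$$
\E N=\sum_{n\ge0}\PP(M_n>0)\le\sum_{n\ge0}\min\{1,\varepsilon^{n-L}\}=L+z+\theta\varepsilon^z\le L+\theta .
$$
The last step holds because $z+\theta\varepsilon^z$ is convex and equals $\theta$ at $z=0$ and $z=1$. By \eqref{qN} and Jensen's inequality, $q\ge2^{-L-\theta}$.

For the upper bound, let shocks arrive at rate $\theta$ and hit each component independently with probability $1/\theta$. Some shocks hit nothing, so this defines a Marshall--Olkin copula $C'$ with extremal coefficient at most $\theta$. We keep the empty shocks in the numbering. Then the counts $M_n$ are multinomial with means $\varepsilon^{n-L}$. For $n=\lfloor L\rfloor-i$, $0\le i\le\lfloor L\rfloor$,
$$
\PP(M_n=0)\le\exp(-\varepsilon^{-i})\le\exp\Bigl(-1-\frac i{\theta-1}\Bigr).
$$
Since $1/(1-e^{-x})\le1+1/x$, these probabilities sum to at most $\theta/e$.

Multinomial counts are negatively associated \cite{JP}. In particular, the mean of a product of nonnegative nonincreasing functions of distinct counts is at most the product of the means. Hence
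$$
q(C')\le\E\prod_{n=0}^{\lfloor L\rfloor}2^{-{\bf 1}\{M_n>0\}}\le\prod_{n=0}^{\lfloor L\rfloor}\frac{1+\PP(M_n=0)}2\le2^{-L}e^{\theta/e}\le2^{-L+\theta}.
$$
To raise the extremal coefficient to exactly $\theta$, take a convex combination of the spectral measures of $C'$ and of the independence copula. By \eqref{crit}, this does not increase $q$.

The last assertion follows from $2^{-L}=(d/\theta)^{-\gamma}$ and $\tau=2q+O(2^{-d})$.
\end{proof}

The minimum of Spearman's coefficient is much simpler. Let $\theta_r$ be the extremal coefficient of $r$ components under $C^-_\theta$. Explicitly, $\theta_r=\theta\bigl(1-\E\binom{\kappa}{r}/\binom dr\bigr)$, where $\kappa$ has mean $k=d(1-1/\theta)$ and takes only the values $\lfloor k\rfloor$ and $\lceil k\rceil$.

\begin{theorem}\label{rho}
For any $d$-variate extreme value copula with extremal coefficient $\theta\in(1,d)$,
$$
\rho\ge\frac{d+1}{2^d-d-1}\left(2^d\prod_{r=1}^d\frac r{r+\theta_r}-1\right),
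$$
with equality at $C^-_\theta$.
\end{theorem}

\begin{proof}
We have $\int C\,du=\E e^{-\ell(Z)}$, where $Z$ has independent standard exponential components. Averaging $H$ over all permutations of the coordinates preserves $\theta$. By convexity of the exponential, it does not increase this expectation. Theorem~\ref{point} then shows that $C^-_\theta$ is a minimizer.

For this copula, $\ell(Z)=\sum_r\theta_r(Z_{(r)}-Z_{(r+1)})$, where $Z_{(1)}\ge\dots\ge Z_{(d)}$ are the order statistics and $Z_{(d+1)}=0$. The differences are independent and exponential with rates $r$, which gives the product.
\end{proof}

The maximum of $\rho$, in contrast, need not be attained on the family \eqref{fam}. Let $d$ be odd and $\theta=(d+1)/2$. Then $b=1/2$, so $\int C\,du\le(2/3)^d$ on this family. Now take $(d-1)/2$ independent components together with an independent group of $(d+1)/2$ identical ones. The extremal coefficient is the same, but $\int C\,du=2^{(3-d)/2}/(d+3)$, which is larger for large $d$. We leave open the maximum of $\rho$ over nonexchangeable copulas for $d\ge3$.

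Finally, for $d\ge3$ the coefficients $\theta$ and $\lambda$ no longer determine each other. If $\lambda$ is given instead of $\theta$, both bounds in \eqref{leb} extend directly.

\begin{theorem}\label{lam}
For any $d$-variate extreme value copula with upper tail dependence coefficient $\lambda\in[0,1]$,
$$
\frac1{2^{d-1}-1}\sum_{r=1}^{\lfloor d/2\rfloor}\binom d{2r}\frac{\lambda}{\lambda+2r(1-\lambda)}\le\tau\le\frac{2^{d-2}(1+\lambda)-1}{2^{d-1}-1},
$$
and both bounds are attained.
\end{theorem}

\begin{proof}
Write $y$ as the sum of $(\min_iy_i)(1,\dots,1)$ and nonnegative multiples of the unit vectors. The maximum in \eqref{crit} is subadditive in $y$ and the minimum is superadditive. Hence $C\succeq C_\lambda$, where
$$
C_\lambda(u)=\bigl(\min_ju_j\bigr)^\lambda\prod_ju_j^{1-\lambda},
$$
and $C_\lambda$ has the same $\lambda$.

For $\lambda\in\{0,1\}$ its Kendall coefficient is $\lambda$, as claimed. Otherwise, let $T$ be the time of its first common shock, which is exponential with rate $\lambda$. Given $T$, the number $M$ of components won by this shock is binomial with parameters $d$ and $\omega=e^{-(1-\lambda)T}$, and $d-N=(M-1)_+$. So
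$$
2^dq=\frac12\,\E\bigl[(1+\omega)^d+(1-\omega)^d\bigr],\qquad\E\omega^r=\frac\lambda{\lambda+r(1-\lambda)},
$$
which gives the lower bound.

For the upper bound, \eqref{qN} and the inequality $p\le\lambda$ from \cite{DRS} give $q\le p/2+(1-p)/4\le(1+\lambda)/4$. Equality holds for a bivariate copula with $\tau=\lambda$. Repeating one of its components preserves both $q$ and $\lambda$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BR} R.~H. Bruck and H.~J. Ryser, The nonexistence of certain finite projective planes, \emph{Canad. J. Math.} \textbf{1} (1949), 88--93.

\bibitem{CS} M. Corradini and K. Strokorb, Stochastic ordering in multivariate extremes, \emph{Extremes} \textbf{27} (2024); arXiv:2209.02039.

\bibitem{DRS} C. Dombry, M. Ribatet and S. Stoev, Probabilities of concurrent extremes, \emph{J. Amer. Statist. Assoc.} \textbf{113} (2018); arXiv:1503.05748.

\bibitem{JP} K. Joag-Dev and F. Proschan, Negative association of random variables with applications, \emph{Ann. Statist.} \textbf{11} (1983), 286--295.

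\bibitem{Joe} H. Joe, Multivariate concordance, \emph{J. Multivariate Anal.} \textbf{35} (1990), 12--30.

\bibitem{KGJT} N. Kamnitui, C. Genest, P. Jaworski and W. Trutschnig, On the size of the class of bivariate extreme-value copulas with a fixed value of Spearman's rho or Kendall's tau, \emph{J. Math. Anal. Appl.} \textbf{472} (2019), 920--936.

\bibitem{Lam} C.~W.~H. Lam, L. Thiel and S. Swiercz, The non-existence of finite projective planes of order 10, \emph{Canad. J. Math.} \textbf{41} (1989), 1117--1123.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{Leb} A.~V. Lebedev, On the interrelation between dependence coefficients of extreme value copulas, arXiv:1812.03766.

\bibitem{Mak} A. Makur and J. Singh, Doeblin coefficients and related measures, \emph{IEEE Trans. Inform. Theory} \textbf{70} (2024).

\bibitem{MS} I. Molchanov and M. Schmutz, H\"usler--Reiss meet Black--Scholes, arXiv:2612.44673.

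\bibitem{MT} T. Mroz and W. Trutschnig, A sharp inequality for Kendall's $\tau$ and Spearman's $\rho$ of extreme-value copulas, arXiv:1811.02256.

\bibitem{Nel} R.~B. Nelsen, Nonparametric measures of multivariate association, in \emph{Distributions with Fixed Marginals and Related Topics}, IMS, 1996, 223--232.

\bibitem{Phan} B. Phan, G. Flamich, A. Khisti and S. Asoodeh, Multi-marginal couplings for Metropolis--Hastings, arXiv:2605.12807.

\bibitem{PP} G. Pledger and F. Proschan, Comparisons of order statistics and of spacings from heterogeneous distributions, in \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 89--113.

\bibitem{Res} S.~I. Resnick, \emph{Extreme Values, Regular Variation, and Point Processes}, Springer, 1987.

\bibitem{SS} K. Strokorb and M. Schlather, An exceptional max-stable process fully parameterized by its extremal coefficients, \emph{Bernoulli} \textbf{21} (2015), 276--302.

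\bibitem{WS} Y. Wang and S. Stoev, Conditional sampling for spectrally discrete max-stable random fields, \emph{Adv. Appl. Probab.} \textbf{43} (2011), 461--483.

\bibitem{Wil} R.~M. Wilson, An existence theory for pairwise balanced designs, III: Proof of the existence conjectures, \emph{J. Combin. Theory Ser. A} \textbf{18} (1975), 71--79.

\end{thebibliography}

\end{document}
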